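\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{\bf Null Distribution of the Bayesian Likelihood Ratio for Testing Homogeneity in Normal Mixtures: Unrestricted Priors and Small Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To test homogeneity with the marginal likelihood ratio, one needs its distribution under the null hypothesis (N.H.). Kariya and Watanabe obtained the limit for a univariate normal mixture with one contaminating component, when the prior of that component under the alternative hypothesis (A.H.) lies within $O(n^{-1/2})$ of the null. We remove these restrictions and determine the level of the test with relative error tending to zero. Three cases are treated: (1) analytic models with a compact parameter set; (2) one contaminating normal component with a general prior, fixed or shrinking, for which we also derive the limit distribution; (3) any number of normal components in any dimension, with unrestricted means and covariances. The last two cases allow an unbounded likelihood and infinite Fisher information. For fixed priors, twice the centered log marginal likelihood ratio has the tail of a $\chi^2$ distribution with $2\lambda$ degrees of freedom, including the constant factor, where $\lambda$ is the real log canonical threshold. Exact asymptotics of the optimal power and of both errors of the Bayes factor follow.
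\end{abstract}

\section{Introduction}

The first question in fitting a normal mixture is whether one component is enough. The null hypothesis is a singular point of the model, and the usual $\chi^2$ theory fails \cite{Hartigan}. Unknown variances add two difficulties. The likelihood is unbounded, and the Fisher information for a mixture ratio is infinite once the variance of that component reaches twice the null variance. EM tests avoid both by penalization \cite{ChenLi,KS,Niu}.

The Bayesian test uses the marginal likelihood ratio $L_n$ and maximizes the power averaged over the prior. Kariya and Watanabe \cite{KW} derived its null limit in the model $(1-a)\mathcal N(0,1)+a\mathcal N(b,1/c)$, for three priors that confine $(b,c)$ to within $O(n^{-1/2})$ of $(0,1)$. They later studied a variational version \cite{KW2}. For a fixed prior on a compact set, under analyticity and moment conditions, Watanabe \cite{Wat} proved that $n^\lambda(\log n)^{1-m}L_n$ converges in distribution. Here $\lambda$ is the real log canonical threshold and $m$ is its multiplicity; see \cite{Aoyagi,RM} for mixtures. That limit is a model-dependent integral of a Gaussian process, and convergence in distribution gives no relative accuracy at small levels.

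Small levels are well understood in regular models \cite{RS,Woodroofe,Datta}. Polson, Sokolov and Zantedeschi \cite{Polson} deduce the order of the Bayes risk from assumed null tails and prior masses. Chan \cite{Chan} obtained $\chi^2_1$ tails for average likelihood ratios in scan problems, and Robnik and Seljak \cite{Robnik} approximate $p$-values by Bayes factors.

In this paper, we prove one formula for the level that holds in singular models, including normal mixtures under the normal-inverse-Wishart prior. We also extend the limit theorems of \cite{KW} to priors of every scale. The starting point is a change of measure to a mixture, as in \cite{Woodroofe,SY}. As in nonlinear renewal theory \cite{LS}, we then regard $\log L_n$ as a random walk plus a slowly changing term. The new step is to control that term by Hellinger distances alone, without a Laplace approximation.

Section 2 sets up the test and proves a general formula for the level. Section 3 treats Case 1. Section 4 gives estimates for normal mixtures, which are applied to Cases 2 and 3 in Sections 5 and 6. Section 7 concludes.

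\section{Framework of the Bayesian test}

\subsection{Hypotheses and notation}

Let $p_w=(1+r_w)p_0$ be positive densities and $\varphi$ a prior. The hypotheses on an i.i.d.\ sample are
\[
\text{N.H.}:\ X_i\sim p_0,\qquad\qquad \text{A.H.}:\ w\sim\varphi,\quad X_i\sim p_w .
\]
For a finite measure $\mu$ put $L_n[\mu]=\int\prod_{i\le n}(1+r_w(X_i))\,\mu(dw)$, and let $L_n=L_n[\varphi]$. The test rejecting when $L_n>t$ is most powerful at its level, and
\[
\mathrm{Level}(t)=P_0(L_n>t),\qquad 1-\mathrm{Power}(t)=E_0[L_n;\,L_n\le t].
\]
Write $\|\cdot\|_q$ for the norm of $L^q(p_0)$, and $\|\cdot\|=\|\cdot\|_2$. Define
\[
V(\eps)=\varphi(\|r_w\|^2\le2\eps),\qquad v_n=V(1/n).
\]
The formula to be proved in all three cases, for sequences $s=s_n\to\infty$, is
\begin{equation}\label{T}
P_0(L_n>v_ne^{s})\sim\frac{\lambda V(s/n)}{s\,v_n}\,e^{-s}.
\end{equation}
Here $\sim$ means that the ratio tends to 1. Positive constants $c,C$ may change between occurrences, and $n$ is always large.

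Let $h(p,p')^2=\int(\sqrt p-\sqrt{p'})^2$, $h=h(p_w,p_0)$, and $K=K(w)=\int p_w\log(p_w/p_0)$. Then $h^2\le K\le\|r_w\|^2$ and $\|r_w\|_1\le2h$. The squared Hellinger distance is convex, and subadditive over products. The \emph{size} of a set of parameters is the supremum of $nh(p_w,p_{w'})^2$ over its pairs.

The functional $[r]=\|\min(|r|,|r|^{1/2})\|$ obeys the triangle inequality, and $[r_w]\asymp h$. For densities $p=(1+r)p_0$ and $p'=(1+r')p_0$,
\begin{gather}
h(p,p')^2\le C\,[r-r']\,([r]+[r-r']),\label{hel}\\
P_p(|\log(p'/p)|>\eta)\le(1-e^{-\eta/2})^{-2}h(p,p')^2.\label{mar}
\end{gather}
For \eqref{hel}, bound $(\sqrt{1+r}-\sqrt{1+r'})^2$ by $2(r-r')^2$ if $r\ge-1/2$ and $|r-r'|\le1$, and by $|r-r'|$ otherwise. Then use Cauchy--Schwarz and $P_0(r<-1/2)\le4[r]^2$. Inequality \eqref{mar} is Markov's inequality.

The next bound is standard; see \cite{Walker}.

\begin{lemma}\label{root}
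Divide a set $B$ into $N$ cells. If every mixture $\bar p$ of densities from a single cell has $h(\bar p,p)^2\ge\delta$, then
\[
E_p\Big(\int_B\prod_{i\le j}\frac{p_w}{p}(X_i)\,d\mu\Big)^{1/2}\le\sqrt{N\mu(B)}\,e^{-j\delta/2}.
\]
\end{lemma}
\begin{proof}
For one cell, each new observation multiplies the integral by $\bar p/p$, where the mixture $\bar p$ depends on the past. Moreover $E_p\sqrt{\bar p/p}\le1-\delta/2$. Sum over the cells and use Cauchy--Schwarz.
\end{proof}

\subsection{A general formula for the level}

Put $\psi(r)=\min(|r|^3,|r|^{3/2})$. All objects below may depend on $n$.

\begin{proposition}\label{main}
Let $s\to\infty$, $s=o(n)$ and $\rho>0$. Suppose that $\varphi=\mu+\mu_1+\mu_2$, with $\mu$ carried by a set $W_n$, and that:
\begin{itemize}
\item[(a)] $E_0\psi(r_w)\le o(1)K(w)<\infty$, uniformly on $W_n$;
\item[(b)] for every fixed $D$, $W_n$ can be divided into $s^{O(1)}$ cells of size at most $s^{-D}$;
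\item[(c)] $\mu(W_n)\le\rho s^{C_0}$, the mass of $\mu_1$ is $o(\rho)$, and $E_0\sqrt{L_n[\mu_2]}\le\sqrt\rho\,e^{-s}$;
\item[(d)] the image of $\mu$ under $nK$ has density $(1+o(1))\rho$, uniformly on $[s-s^{2/3},s+s^{2/3}]$.
\end{itemize}
Then $P_0(L_n>t)\sim\rho/t$ whenever $\log(t/\rho)=s+O(\log s)$.
\end{proposition}

\begin{proof}
By (c) and Markov's inequality, $P_0(L_n[\mu_1+\mu_2]>\delta t)=o(\rho/t)$ for each $\delta>0$. It therefore suffices to treat $L_j=L_j[\mu]$.

Let $Q=\mu(dw)P_w^n(dx^n)$, and call an event \emph{negligible} if its $Q$-measure is $o(\rho)$. With $G(u)=e^{-u}1_{\{u>0\}}$ and $U=\log(L_n/t)$,
\begin{equation}\label{change}
tP_0(L_n>t)=\int G(U)\,dQ .
\end{equation}
Define
\[
Y_i=\log(1+r_w(X_i)),\qquad S_j=\sum_{i\le j}Y_i,\qquad R_j=\log(L_j/\rho)-S_j .
\]
Let $\ell=\lceil ns^{-3/4}\rceil$ and $\mathcal S=\{w\in W_n:|nK-s|\le s^{2/3}\}$.

\emph{Step 1: moments.} With $y=\log(1+r)$, both $|(1+r)y^2-2\{(1+r)y-r\}|$ and $(1+r)|y|^3e^{|y|/4}$ are at most $C\psi(r)$. Hence (a) gives
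\[
E_wY=K,\qquad E_wY^2=(2+o(1))K,\qquad E_w|Y|^3e^{|Y|/4}=o(1)K .
\]
Thus $E_we^{uY}\le\exp(uK+2u^2K)$ for $|u|\le1/4$, and
\begin{equation}\label{bern}
P_w(|S_n-nK|\ge y)\le2\exp\{-y^2/(8(nK+y))\}.
\end{equation}

\emph{Step 2: for $j=n-\ell$ and $j=n$, the event $|R_j|>\log^2s$ is negligible.} The upper bound follows from $E_we^{R_j}\le s^{C_0}$. For the lower bound, take the $N=s^{O(1)}$ cells of (b) with $D=C_0+1$. The cells of mass below $\rho/(sN)$ have total mass at most $\rho/s$. Let $w$ lie in any other cell. The $\mu$-average of $p_{w'}^{\otimes j}$ over that cell is within squared Hellinger distance $s^{-D}$ of $p_w^{\otimes j}$. By \eqref{mar}, $e^{R_j}\ge1/(esN)$ except with $P_w$-probability $Cs^{-D}$. Integration over $w$ proves the claim.

\emph{Step 3: for fixed $\eta>0$, the event $\{w\in\mathcal S,\ |R_n-R_{n-\ell}|>\eta\}$ is negligible.} Let $B_w=\{w':nh(p_w,p_{w'})^2>\log^3s\}$. Lemma \ref{root}, with the same cells, gives
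\[
E_w\Big(\int_{B_w}\prod_{i\le n-\ell}\frac{p_{w'}}{p_w}(X_i)\,\mu(dw')\Big)^{1/2}\le\sqrt\rho\,s^Ce^{-(\log^3s)/8}.
\]
The integral over all $w'$ equals $\rho e^{R_{n-\ell}}$. By Step 2, outside a negligible event, the posterior given $X_1,\dots,X_{n-\ell}$ gives $B_w$ mass at most $1/s$. The predictive density $\bar p$ of the last $\ell$ observations then satisfies
\[
h(\bar p,p_w^{\otimes\ell})^2\le(\ell/n)\log^3s+2/s\le Cs^{-3/4}\log^3s .
\]
Now $R_n-R_{n-\ell}=\log(\bar p/p_w^{\otimes\ell})$ and $\mu(\mathcal S)\le3\rho s^{2/3}$. Since $2/3<3/4$, the claim follows from \eqref{mar}.

\emph{Step 4: reduction.} The event $U>\log^2s$ contributes $o(\rho)$ to \eqref{change}. If $0<U\le\log^2s$ and $|R_n|\le\log^2s$, then $|S_n-s|\le3\log^2s$. For $w\notin\mathcal S$ this has probability at most $2e^{-cs^{1/3}}$ by \eqref{bern}. So only $w\in\mathcal S$ matters.

For $|y|\le\eta$ we have $e^{-2\eta}G(u-\eta)\le G(u+y)\le e^{2\eta}G(u+\eta)$, and $\eta$ is arbitrary. By Steps 2 and 3 it remains to prove
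\begin{equation}\label{goal}
\int_{\mathcal S}E_wG(S_n+Z-s)\,d\mu\sim\rho
\end{equation}
for every function $Z$ of $(w,X_1,\dots,X_{n-\ell})$ with $|Z|\le3\log^2s$.

\emph{Step 5: smoothing.} Let $g_\tau$ be the $\mathcal N(0,\tau^2)$ density, and let $k_\tau$ be the probability density $\tau^{-1}(1+|x|/\tau)^{-3}$. Put $T_j=S_j-jK$, $\sigma_j^2=\mathrm{Var}_wT_j$ and $\tau_j^2=2sj/n$. Uniformly on $\mathcal S$ we have $\sigma_j\sim\tau_j$. The nonuniform Berry--Esseen inequality \cite[Chapter V]{Petrov} states that
\[
|P_w(T_j\le x)-\Phi(x/\sigma_j)|\le C\,\frac{E_w|Y-K|^3}{\mathrm{Var}_wY}\,k_{\sigma_j}(x),
\]
and the ratio is $o(1)$ by Step 1. Integrate by parts against $G$. Use $k_\tau(x+u)\le(1+|u|/\tau)^3k_\tau(x)$, $|\partial_xg_\tau|+|\partial_\tau g_\tau|\le Ck_\tau/\tau$, and $\tau_\ell\ge s^{1/8}$. This gives
\begin{equation}\label{llt}
E_wG(T_j+z-x)=g_{\tau_j}(x)+o(1)k_{\tau_j}(x),
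\end{equation}
uniformly in $w\in\mathcal S$, $\ell\le j\le n$, $x\in\R$ and $|z|\le3\log^2s$. In particular, $P_w(x<T_{n-\ell}\le x+1)\le Ck_{\tau_n}(x)$.

Take $x=s-nK$, condition on the first $n-\ell$ observations, and apply \eqref{llt} to the remaining ones. Replacing $Z$ by 0 changes the expectation in \eqref{goal} by at most
\[
o(1)E_wk_{\tau_\ell}(x-T_{n-\ell})\le o(1)(k_{\tau_\ell}*k_{\tau_n})(x).
\]
By \eqref{llt} with $j=n$, that expectation is therefore $g_{\tau_n}(x)+o(1)(k_{\tau_n}+k_{\tau_\ell}*k_{\tau_n})(x)$. Since $\tau_n=o(s^{2/3})$, integration by means of (d) gives \eqref{goal}.
\end{proof}

\section{Case 1: analytic models with a compact parameter set}

Let $O\subset\R^{d'}$ be open and connected. We assume the following.
\begin{itemize}
\item[(A1)] The support of $\varphi$ is a compact set $W=\{w\in O:f_l(w)\ge0\text{ for all }l\}$, for finitely many nonzero analytic functions $f_l$. The density of $\varphi$ on $W$ is a positive continuous function times a product of real powers of the $f_l$.
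\item[(A2)] For some $q\in(2,3]$, $w\mapsto r_w$ extends to an analytic map $O\to L^q(p_0)$. It vanishes somewhere on $W$, but not identically.
\item[(A3)] $\sup_W\|\log(1+r_w)\|_p<\infty$ for every $p<\infty$.
\end{itemize}

\begin{theorem}\label{th1}
Under (A1)--(A3) there are $c_0,\lambda>0$ and an integer $m\ge1$ such that
\begin{equation}\label{vol}
V(\eps)\sim c_0\,\eps^\lambda\log^{m-1}(1/\eps)\qquad(\eps\to0),
\end{equation}
and \eqref{T} holds for every sequence $s\to\infty$ with $s=o(n)$.
\end{theorem}

\noindent Remark. The exponents $\lambda$ and $m$ are the real log canonical threshold and its multiplicity. Expansions such as \eqref{vol}, and the normal form used below, are known from \cite{Wat}. The new assertion is \eqref{T}.

\begin{proof}
Resolution of singularities \cite{Hironaka,BM} gives a proper analytic map from a manifold onto a neighborhood of $W$, which is an isomorphism outside null sets. In suitable coordinates at each point, $\|r_w\|^2$, the $f_l$ and the Jacobian are monomials times nonvanishing analytic functions. Take a partition of unity positive at the centers of the charts, and keep the orthants lying over $W$. Then $\varphi$ is a finite sum of images of measures
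\[
\omega(u)\prod_iu_i^{\gamma_i-1}du
\]
on cubes $[0,\delta]^{d'}$, which may be chosen as small as we wish. Here $\omega\ge0$ is continuous, $\omega(0)>0$, and $\gamma_i>0$ by integrability.

On each cube, either $\|r\|$ is bounded below, or we can rescale a coordinate so that $\|r\|^2=2u^{2\kappa}$ with a multi-index $\kappa\ne0$. In the latter case, all terms of the Taylor series of $r$ not divisible by $u^\kappa$ vanish. So $r=u^\kappa F(u)$, with $F$ analytic into $L^q$ and $\|F\|=\sqrt2$. Consequently, on $W$,
\begin{equation}\label{norms}
\|r\|_q\le C\|r\|,\qquad \|r\|\le C\|r\|_1\le Ch,
\end{equation}
where the second bound follows from the first by interpolation. Since $F$ is Lipschitz, a grid in $(u^\kappa,u)$ shows, for $0<\eta\le1$, that
\begin{equation}\label{cover}
\{r_w:\|r_w\|\le\eps\}\text{ is covered by }C\eta^{-d'-1}\text{ sets of $L^2$-diameter at most }\eta\eps .
\end{equation}
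Uniformly as $\|r\|\to0$,
\begin{equation}\label{quad}
K\sim\|r\|^2/2,\qquad\|\log(1+r)-r\|=o(\|r\|).
\end{equation}
The first holds because $|(1+r)\log(1+r)-r-r^2/2|\le C|r|^q$. For the second, use the bound $C|r|^{q/2}$ on $\{r\ge-1/2\}$. The complement has probability $O(\|r\|^q)$, and there we use (A3) and H\"older's inequality.

We next compute the density of $K$ near 0. On a cube with $\kappa\ne0$, let the minimum $\lambda'$ of $\gamma_i/(2\kappa_i)$ be attained exactly for $i\le m'$. By (A3), $\log(1+r)$ is continuous in $L^2$, so $K$ is continuously differentiable. By \eqref{quad},
\[
u_1\partial_1K=E_0[(u_1\partial_1r)\log(1+r)]\sim2\kappa_1u^{2\kappa}\sim2\kappa_1K\qquad(u^\kappa\to0).
\]
Let $u_1(\eps)$ solve $K=\eps$ with the other coordinates fixed. The contribution of the cube to the density at $\eps$ is
\[
\frac{1+o(1)}{2\kappa_1}\,\eps^{\lambda'-1}\int\omega(u_1(\eps),u_2,\dots)\prod_{i\ge2}u_i^{\gamma_i-2\lambda'\kappa_i-1}du_i,
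\]
integrated where the solution exists. Substitute $u_i=\eps^{y_i}$ for $2\le i\le m'$. The range of $y$ stays bounded and tends to the simplex $\{y_i>0,\ \sum2\kappa_iy_i<1\}$, on which $u_1(\eps)\to0$. By dominated convergence, the contribution is asymptotic to $c'\eps^{\lambda'-1}\log^{m'-1}(1/\eps)$ with $c'>0$.

The same computation, with the same constant, applies to $\|r\|^2/2$. Summing over the cubes proves \eqref{vol} and shows that
\begin{equation}\label{dens}
\text{the prior density of $K$ at $\eps$ is }(1+o(1))\lambda V(\eps)/\eps .
\end{equation}

Apply Proposition \ref{main} with $\rho=\lambda V(s/n)/s$, $W_n=\{nh^2\le16s\}$, $\mu=\varphi|_{W_n}$ and $\mu_1=0$. Condition (a) follows from $\psi(r)\le|r|^q$ and \eqref{norms}. Condition (b) follows from \eqref{hel} and \eqref{cover}, and (d) from \eqref{dens}. For (c), \eqref{vol} gives $\varphi(nh^2\le y)\le Cv_ny^{\lambda+1}$ for all $y\ge1$. Each shell $\{y<nh^2\le2y\}$ divides into $y^C$ cells of size at most 1. By Lemma \ref{root} it contributes at most $\sqrt{v_n}\,y^Ce^{-y/8}$ to $E_0\sqrt{L_n[\mu_2]}$. Summing over $y=2^i\cdot16s$ proves (c). Finally $v_n/\rho=s^{O(1)}$, so $t=v_ne^s$ is allowed.
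\end{proof}

\section{Estimates for normal mixtures}

From now on $p_0$ is the $\mathcal N(0,I)$ density on $\R^d$. For $\theta=(b,\Sigma)$, let $\Lambda_\theta p_0$ be the $\mathcal N(b,\Sigma)$ density. We consider $1+r_w=\sum_{j=1}^ka_j\Lambda_{\theta_j}$, with $k$ and $d$ fixed. For $d=1$ and $\Sigma=\sigma^2$,
\begin{equation}\label{mom}
E_0\Lambda_\theta^q=\sigma^{1-q}D_q^{-1/2}\exp\{q(q-1)b^2/(2D_q)\}\quad\text{if }D_q=q-(q-1)\sigma^2>0 .
\end{equation}
Put $\Delta(\theta)=\|\Lambda_\theta-1\|$. It is finite exactly when $\Sigma<2I$, and then
\[
1+\Delta^2=\det(\Sigma(2I-\Sigma))^{-1/2}\exp\{b^\top(2I-\Sigma)^{-1}b\}.
\]
So $\Theta_A=\{\Delta\le A\}$ is a compact convex neighborhood of $\theta_0=(0,I)$. Mixtures with all $\theta_j\in\Theta_A$ satisfy (A2) and (A3). Indeed, $|\Lambda_\theta(x)|\le Ce^{\beta|x|^2}$ with $\beta<1/4$ on a complex neighborhood of $\Theta_A$, and $|\log(1+r_w)|\le C(1+|x|^2)$.

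Call a component \emph{inner} if $\theta_j\in\Theta_1$, and \emph{outer} otherwise. Let $r^{\rm in}=\sum_{\rm inner}a_j(\Lambda_{\theta_j}-1)$. Statements \eqref{norms}--\eqref{quad} apply to $r^{\rm in}$.

\begin{lemma}\label{sep}
For all $w$, $\ \|r^{\rm in}\|+\sum_{\rm outer}(a_j+[a_j\Lambda_{\theta_j}])\le Ch$.
\end{lemma}

\begin{proof}
We first show that $a_j\le C\|r\|_1$ for outer $j$. Otherwise there is a sequence with $\theta_1$ outer and $\|r\|_1=o(a_1)$. Pass to a subsequence along which each $\theta_j$ converges or leaves every compact set. Let $\mathcal J\ni1$ be the set of indices with $\theta_j\not\to\theta_0$, and put
\[
a=\sum_{\mathcal J}a_j,\qquad g=a^{-1}\sum_{\mathcal J}a_j\Lambda_{\theta_j},\qquad z=a^{-1}\sum_{j\notin\mathcal J}a_j(\Lambda_{\theta_j}-1).
\]
Then $\|g-1+z\|_1\to0$. By \eqref{norms}, $z$ is bounded in $L^2$. We may assume that it converges weakly to $z_\infty$, and that the ratios $a_j/a$, $j\in\mathcal J$, converge.

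The Hermite coefficients of $az$ are the Taylor coefficients in $y$ of
\[
\sum_{j\notin\mathcal J}a_j\big(e^{b_j^\top y+y^\top(\Sigma_j-I)y/2}-1\big).
\]
A coefficient of order $i$ is a homogeneous polynomial of degree $i$, if $a_j$, $b_j$, $\Sigma_j-I$ have degrees $0,1,2$. By Hilbert's basis theorem, those of order at most some $i_0$ generate the ideal of all of them. A coefficient of higher order is thus a combination of these with multipliers of positive degree, which tend to 0. Hence $z_\infty$ is a polynomial.

Uniformly over sets $B$, $E_0[g;B]\le CP_0(B)^{1/2}+o(1)$. A component leaving every compact set becomes singular to $P_0$, so its weight in $g$ tends to 0. Thus the polynomial $1-z_\infty$ is a convex combination of finitely many $\Lambda_\theta$ with $\theta\ne\theta_0$. This is impossible, because distinct $\Lambda_\theta$ are linearly independent over the polynomials.

It follows that $\|r^{\rm in}\|\le C\|r^{\rm in}\|_1\le C\|r\|_1\le Ch$. Finally, $a_j\Lambda_{\theta_j}\le|r|+|r^{\rm in}|+\sum_{\rm outer}a_l$ for outer $j$.
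\end{proof}

In place of the Fisher information we use its truncation
\[
J_n(\theta)=E_0[\Lambda_\theta\min(\Lambda_\theta,n^{1/3})]\le1+\Delta(\theta)^2,\qquad J_n(w)=\max_jJ_n(\theta_j).
\]
Since $[a\Lambda_\theta]^2\ge\min(a,n^{-1/3})^2J_n(\theta)$, Lemma \ref{sep} gives
\begin{equation}\label{small}
nh^2\le x\le n^{1/4},\quad J_n(\theta_j)>M\ge2\quad\Longrightarrow\quad a_j\le C\sqrt{x/(nM)} .
\end{equation}

\begin{lemma}\label{geo}
There is $c>0$ such that, if $2\le M\le n^c$ and $J_n(\theta)\le M$, then:
\begin{itemize}
\item[(i)] $|b|^2\le C\log M$ and $M^{-C}I\le\Sigma\le(2+C\log M/\log n)I$;
\item[(ii)] $E_0[(1+|X|^4)\Lambda_\theta\min(\Lambda_\theta,n^2)]\le M^C$;
\item[(iii)] $\Delta(\theta)^2\le M$, provided that $M$ is fixed and $n\ge n_0(M)$;
\item[(iv)] $E_0\psi(a\Lambda_\theta)=o([a\Lambda_\theta]^2)$ uniformly in $\theta$ and $0<a\le n^{-\delta}$, provided that $\log M=o(\log n)$ and $\delta>0$ is fixed.
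\end{itemize}
\end{lemma}

\begin{proof}
After a rotation, $\Lambda=\Lambda_\theta$ is a product of univariate factors $\Lambda^{(i)}$. Under $\mathcal N(b,\Sigma)$, the event $\Lambda/\Lambda^{(i)}\ge1/2$ is independent of $\Lambda^{(i)}$ and has probability at least $1/2$. So each factor has $J_n\le4M$.

(i) Consider one factor, with $b\ge0$ by symmetry, and put $x=b+\sigma z$. With $\phi$ the standard normal density,
\[
J_n=\int\phi(z)\min(\Lambda,n^{1/3})\,dz,\qquad \phi(z)\Lambda=\frac{e^{b^2/2+f(z)}}{\sigma\sqrt{2\pi}},\qquad f(z)=b\sigma z+\frac{\sigma^2-2}2z^2 .
\]
The range $1\le z\le2$ gives $\sigma^{-1}e^{(b^2+\sigma^2)/2}\le CM$, so $b^2+|\log\sigma|\le C\log M$. Let $z_n=\frac12\sqrt{\log n}$. If $\sigma^2>2$, the range $[z_n/2,z_n]$ gives $n^{(\sigma^2-2)/32}\le M^C$.

(ii) For small $c$, (i) implies $\Lambda\le n^{1/3}$ on $[0,z_n]$. Hence $\int_0^{z_n}e^f\le CM$. Note that $f(yz)\le y^2f(z)$ for $y\ge1$ and $z\ge0$. If $1\le z\le z_n$ and $f(z)>0$, then $f\ge f(z)/4$ on $[z/2,z]$, so $f(z)\le C\log M$. The same bound holds on $[0,1]$ by (i), and then on $[0,6z_n]$ by scaling.

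If $f\ge-1$ on $[0,z_n]$, then $z_n\le CM$. Otherwise $f$ is concave and first reaches $-1$ at some $z_*\le CM$, after which $f(z)\le-z/z_*$. In both cases $\int_{|z|\le6z_n}(1+z^4)e^{f(z)}dz\le M^C$. Multiply these bounds over the coordinates. Outside the box $\max_i|z_i|\le6z_n$, use $\min(\Lambda,n^2)\le n^2$ and $\phi(6z_n)\le n^{-9/2}$.

(iii) A sequence of counterexamples has a limit point $\theta$ by (i). Fatou's lemma gives $1+\Delta(\theta)^2\le M$, which contradicts the continuity of $\Delta$ at $\theta$.

(iv) Let $T=\log(1/a)$ and note that $[a\Lambda]^2\ge a^2/4$. First take $d=1$. By (i), $b^2+|\log\sigma|=o(T)$ and $\sigma^2\le2+o(1)$. If $\sigma^2\le3/2$, then \eqref{mom} gives $E_0\psi(a\Lambda)\le a^{5/2}E_0\Lambda^{5/2}=o(a^2)$.

Otherwise $\log\Lambda=\beta(x-x_0)^2+y_0$, with $1/6\le\beta\le1/4+o(1)$ and $x_0^2+|y_0|=o(T)$. Let $e^{-2y}\omega(y)$ be the density of $\log\Lambda$ under $P_0$. It equals
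\[
\frac{\phi(x_0+u)+\phi(x_0-u)}{2\beta u},\qquad u=\sqrt{(y-y_0)/\beta}.
\]
So $(\log\omega)'\le\eps_n$ on $[T/2,\infty)$, for some positive $\eps_n\to0$. With $\Omega=\int_{T/2}^T\omega$, we have $[a\Lambda]^2\ge a^2\Omega$ and
\[
E_0\psi(a\Lambda)\le\sqrt a\,[a\Lambda]^2+a^2\int_{T/2}^\infty\omega(y)e^{-|y-T|/2}dy .
\]
Fix $A$. For $y\ge T-A$, comparison with $[T-2A,T-A]$ gives $\omega(y)\le e^{\eps_n(y-T+2A)}\Omega/A$. The last integral is thus at most $\{e^{-A/2}+(4+o(1))/A\}\Omega$. Let $A\to\infty$.

For $d>1$ put $\gamma=1/(2d)$. On the event $a\Lambda/\Lambda^{(i)}\le a^\gamma$, condition on the other coordinates and use the univariate result. If none of these $d$ events occurs, multiplying the reverse inequalities gives $a\Lambda>a^{-\gamma}$. With $\eta=\gamma/4$, this part contributes at most $a^{\gamma(1/2-\eta)}E_0(a\Lambda)^{2-\eta}=o(a^2)$, by \eqref{mom}.
\end{proof}

\begin{lemma}\label{asm}
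Suppose that the prior, which may depend on $n$, satisfies $v_n\ge n^{-C}$ and
\begin{equation}\label{P}
\varphi(nh^2\le x)\le Cv_nx^C,\qquad\varphi(nh^2\le x,\ J_n>M)\le Cv_nx^CM^{-c}
\end{equation}
for $1\le x\le n^{1/4}$ and $M\ge2$. Then there are $c_1>0$ and $D_0\ge2$ with the following properties.
\begin{itemize}
\item[(i)] For $4\le x\le n^{c_1}$, the set $\{nh^2>x\}$ splits into $B_1$ and $B_2$, with $\varphi(B_1)\le Cv_n/x$ and $E_0\sqrt{L_n[\varphi|_{B_2}]}\le C\sqrt{v_n}\,e^{-cx}$.
\item[(ii)] If $s\to\infty$, $\log s=o(\log n)$ and $\rho\ge cv_n/s$, then (a)--(c) of Proposition \ref{main} hold with $W_n=\{nh^2\le s^2,\ J_n\le s^{D_0}\}$ and $\mu=\varphi|_{W_n}$.
\end{itemize}
\end{lemma}

\begin{proof}
We claim that, for $2\le M\le n^c$ with $c$ small, the set $\{nh^2\le M,\ J_n\le M\}$ divides into $M^C$ cells of size at most $1/M$. By \eqref{hel} it suffices to achieve $n[r-r']^2\le cM^{-3}$ within each cell. Write
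\begin{equation}\label{dec}
r=r^{\rm in}+\sum_{\rm outer}(a_j\Lambda_{\theta_j}-a_j).
\end{equation}
The first term is handled by \eqref{cover} and Lemma \ref{sep}. An outer weight is at most $C\sqrt{M/n}$. If $|a-a'|\le\eta/\sqrt n$ and $|\theta-\theta'|\le\eta$, then Lemma \ref{geo}(i) gives
\[
|a\Lambda_\theta-a'\Lambda_{\theta'}|\le y(\Lambda_\theta+\Lambda_{\theta'}),\qquad y=\eta M^Cn^{-1/2}(1+|X|^2).
\]
Now $\min(y^2\Lambda^2,y\Lambda)\le y^2\Lambda\min(\Lambda,n^2)+n^{-2}\Lambda$. So Lemma \ref{geo}(ii) yields $n[a\Lambda_\theta-a'\Lambda_{\theta'}]^2\le\eta^2M^C+C/n$. A grid with $\eta$ a negative power of $M$ proves the claim.

(i) Consider the shells $\{y<nh^2\le2y\}$ with $y=2^ix\le n^{c_1}$. Put the part with $J_n>y^{D_0}$ into $B_1$. For large $D_0$, its mass is at most $Cv_n/y$. For small $c_1$, the claim and Lemma \ref{root} bound the contribution of the rest by $\sqrt{v_n}\,y^Ce^{-y/8}$.

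There remains a set $\{nh^2>y\}$ with $y>n^{c_1}$. Call a component \emph{extreme} if $|b|>n^3$ or $\Sigma$ has an eigenvalue outside $[n^{-6},n^6]$. Consider the set $\{|X|>n\}$ and the slabs $\{|e^\top X-z|\le1/n\}$, with $(e,z)$ in an $n^{-6}$-net of $\{|e|=1,|z|\le n^3\}$. These $n^C$ sets have $P_0$-probability at most $1/n$, and every extreme component gives one of them probability at least $1/2$.

If some extreme component has weight at least $y/(100kn)$, classify $w$ by such a set. Every mixture from one class has $\sqrt n\,h\ge\sqrt{y/(200k)}-1$. Otherwise, replace the extreme components by $p_0$ and round the other parameters. This places $p_w$ in one of $n^C$ Hellinger balls of radius $\frac16\sqrt{y/n}$. Lemma \ref{root} bounds the total contribution by $n^Ce^{-cy}\le\sqrt{v_n}\,e^{-cy/2}$.

(ii) Condition (b) follows from the claim. Condition (c) follows from \eqref{P} and (i) with $x=s^2$, for large $D_0$. For (a), use \eqref{dec} and $\psi(r+r')\le8(\psi(r)+\psi(r'))$. By \eqref{norms} and Lemmas \ref{sep} and \ref{geo}(iv), $E_0\psi(r)\le Ch^q+o(h^2)=o(K)$.
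\end{proof}

\section{Case 2: one contaminating component with a general prior}

\subsection{Asymptotic distribution of the test statistic}

Consider the model of \cite{KW} in any dimension:
\[
p_w=(1-a)\mathcal N(0,I)+a\mathcal N(b,\Sigma),\qquad a\sim U(0,1),\quad\theta\sim\Pi_n\ \text{independently}.
\]
Here $V(\eps)=\int\min(1,\sqrt{2\eps}/\Delta)\,d\Pi_n$. Let $\nu_n$ be the image of $\varphi/v_n$, restricted to $\{\Delta<\infty\}$, under $w\mapsto\sqrt n\,r_w\in L^2(p_0)$. Let $\xi(\cdot)$ be a measurable isonormal Gaussian process on $L^2(p_0)$.

\begin{theorem}\label{th2}
Let $\Pi_n$ be any priors with $\liminf\Pi_n(\Theta_A)>0$ for some $A<\infty$.
\begin{itemize}
\item[(i)] Suppose that $\int G\,d\nu_n\to\int G\,d\nu$ for all bounded continuous $G$ with bounded support. Then, under the N.H.,
\[
L_n/v_n\longrightarrow\int\exp\{\xi(g)-\|g\|^2/2\}\,\nu(dg)<\infty
\]
in distribution. This holds jointly with $n^{-1/2}\sum_ig(X_i)\to\xi(g)$ for finitely many centered $g\in L^2(p_0)$.
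\item[(ii)] If $s\to\infty$, $\log s=o(\log n)$ and $\Pi_n(n\Delta^2\le4s)=o(V(s/n))$, then \eqref{T} holds with $\lambda=1/2$.
\end{itemize}
\end{theorem}

\noindent Remark. Let $\Pi$ be fixed, with $c_\Pi=\int\Delta^{-1}d\Pi\in(0,\infty)$. This holds for every positive continuous density, because $\Delta\asymp|\theta-\theta_0|$ near $\theta_0$ and $\theta$ has at least two coordinates. The hypotheses on $\nu_n$ and $\Pi_n$ then follow by dominated convergence. We obtain \eqref{vol} with $(c_0,\lambda,m)=(\sqrt2c_\Pi,\frac12,1)$, and
\[
\sqrt n\,L_n\longrightarrow\int_{\Sigma<2I}\frac{\Phi(\xi_\theta)}{\phi(\xi_\theta)}\,\frac{\Pi(d\theta)}{\Delta(\theta)},\qquad\xi_\theta=\frac{\xi(\Lambda_\theta-1)}{\Delta(\theta)} .
\]
No condition on the tails of $\Pi$ is needed.

\begin{proof}
We have $V(\eps)\ge c\sqrt\eps$ for $\eps\le1$, and $v_n\le V(x/n)\le\sqrt x\,v_n$ for $x\ge1$. Lemma \ref{sep} gives $a\min(\Delta,1)\le Ch$. Together with \eqref{small}, this proves \eqref{P}.

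(ii) Put $\rho=V(s/n)/(2s)$. By Lemma \ref{asm}, only (d) needs proof. For fixed $\theta$, $K$ is convex in $a$ and vanishes at 0, so $a\partial_aK\ge K$. The conditional density of $nK$ at $y\sim s$ is therefore $1/(n\partial_aK)\le a/y$, where $a$ solves $nK=y$. It is zero if there is no solution. Fix a large $M$ and distinguish three ranges.

The range $n\Delta^2\le4s$ contributes $o(\rho)$ by hypothesis. In the range $4s/n<\Delta^2\le M$, \eqref{quad} gives $a\sim\sqrt{2s/n}/\Delta$ and $a\partial_aK\sim2K$, uniformly. These points lie in $W_n$, and the conditional density is $(1+o(1))\sqrt{2s/n}/(2s\Delta)$. The range $\Delta^2>M$ contributes at most $C\rho/\sqrt M$, by Lemma \ref{geo}(iii) and \eqref{small}. The first and third ranges also account for at most a fraction $o(1)+C/\sqrt M$ of $V(s/n)$. Letting $M\to\infty$ proves (d).

(i) Put $Z_n(g)=\prod_i(1+g(X_i)/\sqrt n)$ and $Z(g)=e^{\xi(g)-\|g\|^2/2}$. If $g_n=\sqrt n\,r_{w_n}\to g$ in $L^2$, then $g_n^2$ is uniformly integrable, and Taylor expansion gives
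\[
\log Z_n(g_n)=n^{-1/2}\sum_ig(X_i)-\|g\|^2/2+o_p(1).
\]
Let $G_A(g)=\min\{1,(A+1-\|g\|)_+\}$. The finite measures $G_A\nu_n$ converge weakly. For fixed $B$, the expansion and Fubini's theorem show that every moment of $\int\min(Z_n,B)G_A\,d\nu_n$ converges to that of $\int\min(Z,B)G_A\,d\nu$. This remains true with a bounded continuous function of finitely many normalized sums as an extra factor. Since $E_0Z_n=EZ=1$, the expected truncation error tends to $\int E(Z-B)_+G_A\,d\nu$, which vanishes as $B\to\infty$. Hence $\int Z_nG_A\,d\nu_n\to\int ZG_A\,d\nu$, jointly with those sums.

The remainder of $L_n/v_n$ comes from $\{\sqrt n\,a\Delta>A\}$. By Lemma \ref{asm}(i), the part with $nh^2>x$ is small in probability for large $x$, uniformly in large $n$. On the part with $nh^2\le x$ we have $\Delta>cA/\sqrt x$ once $A$ is large. Its prior mass is eventually at most $Cv_nx/A$, by Lemma \ref{geo}(iii) and \eqref{small}. So the remainder tends to 0 in probability as $n\to\infty$ and then $A\to\infty$. Thus $L_n/v_n$ is tight, and monotone convergence in $A$ identifies its limit and shows that it is finite.
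\end{proof}

\subsection{Comments on shrinking priors}

The three priors of \cite{KW} have $d=1$ and $\Sigma=1/c$. They are: $b=H/\sqrt n$ and $c=1$; $b$ uniform on $(0,H/\sqrt n)$ and $c=1$; and $(b,c)$ uniform on $b^2+(c-1)^2/2\le H^2/n$. There $H$ is constant. Theorem \ref{th2} also covers $H\to\infty$ with $H=o(\sqrt n)$.

In $L^2$ we have $\Lambda_\theta-1=bx-(c-1)(x^2-1)/2+O(|\theta-\theta_0|^2)$, which determines $\nu$. Let $\xi,\eta$ be independent standard normal variables, $\Xi^2=\xi^2+\eta^2$, and $I_0$ the modified Bessel function. The limits for the three priors are as follows.
\[
\renewcommand{\arraystretch}{1.8}
\begin{array}{l|l}
\text{limit of $L_n$ for constant $H$}&H\to\infty\\\hline
H^{-1}\int_0^He^{\tau\xi-\tau^2/2}d\tau&HL_n\to\Phi(\xi)/\phi(\xi)\\
H^{-1}\int_0^H\log(H/\tau)\,e^{\tau\xi-\tau^2/2}d\tau&HL_n/\log H\to\Phi(\xi)/\phi(\xi)\\
2H^{-2}\int_0^H(H-\tau)\,e^{-\tau^2/2}I_0(\tau\Xi)\,d\tau&HL_n\to\sqrt{2\pi}\,e^{\Xi^2/4}I_0(\Xi^2/4)
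\end{array}
\]
By joint convergence, the left column recovers Theorems 1--3 of \cite{KW} as statements in probability, with two corrections. Each entry has expectation 1, whereas the final expressions in Theorems 2 and 3 of the arXiv version have expectations 2 and $1/2$. Also, the hyperbolic cosine in their Theorem 2 belongs to a prior symmetric in $b$. In the right column, part (ii) applies whenever $s\to\infty$, $s=o(H^2)$ and $\log s=o(\log n)$.

\section{Case 3: all mixture ratios, means and covariances are unknown}

\subsection{Tail of the distribution of the test statistic}

Let $p_w=\sum_{j=1}^ka_j\mathcal N(b_j,\Sigma_j)$ on $\R^d$. The weights have a Dirichlet$(\alpha_1,\dots,\alpha_k)$ prior. Independently, the $\theta_j$ are i.i.d.\ with a positive continuous density on $\R^d\times\{\Sigma>0\}$.

\begin{theorem}\label{th3}
For all $k$, $d$ and every such prior, $V$ has the form \eqref{vol}, with the same $(\lambda,m)$ as the prior restricted to $\theta_1,\dots,\theta_k\in\Theta_1$. Formula \eqref{T} holds for every sequence $s\to\infty$ with $\log s=o(\log n)$.
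\end{theorem}

\noindent Remark. This covers vanishing levels down to $\exp(-n^{o(1)})$, and in particular all powers of $1/n$.

\begin{proof}
Let $V_A$ be the part of $V$ with all $\theta_j\in\Theta_A$. By Theorem \ref{th1} it has the form \eqref{vol}.

\emph{Prior masses.} Fix a nonempty set $\mathcal J$ of outer indices. When $h$ is small, Lemma \ref{sep} shows that some component is inner. Write
\[
r=(1-a)r'+ar'',\qquad a=\sum_{\mathcal J}a_j,\qquad\alpha=\sum_{\mathcal J}\alpha_j,
\]
where $r'$ and $r''$ come from the normalized inner and outer mixtures. Under the prior, $a$ and the parameters of these two mixtures are independent, and $a$ has density of order $a^{\alpha-1}$ near 0. The model for $r'$ falls under Theorem \ref{th1}; call its volume function $V'$.

By Lemma \ref{sep}, $h^2\le\eps$ implies $a^2+\|r'\|^2\le C\eps$. This event has mass of order $\eps^{\alpha/2}V'(\eps)$. Conversely, if the components in $\mathcal J$ lie in $\Theta_1$ instead, the same event implies $\|r\|^2\le C\eps$. Hence $\eps^{\alpha/2}V'(\eps)\le CV_1(\eps)$. The extra constraint \eqref{small} reduces the mass by a factor $CM^{-\alpha_j/2}$. Summing over $\mathcal J$, we obtain for $1\le x\le n^{1/4}$
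\begin{equation}\label{mass}
\varphi(nh^2\le x)\le CV_1(x/n),\qquad\varphi(nh^2\le x,\ J_n>M)\le CM^{-c}V_1(x/n).
\end{equation}
Thus all $V_A$ with $A\ge1$ share $(\lambda,m)$, and their leading constants increase to a finite $c_0$. By Lemma \ref{geo}(iii), for fixed $A\ge2$ and small $\eps$ we have $V_A\le V\le V_A+CA^{-c}V_1$. This proves \eqref{vol} and \eqref{P}.

\emph{Condition (d).} Put $\rho=\lambda V(s/n)/s$. By Lemma \ref{asm}, only (d) remains. By \eqref{dens}, the parameters with all $\theta_j\in\Theta_A$ contribute $(1+o(1))\lambda V_A(s/n)/s$ to the density. It suffices to bound the contribution of the others by $CA^{-c}\rho$ and let $A\to\infty$.

Fix $\mathcal J$ and a cube for the inner model, on which $r'=u^\kappa F(u)$ with $\kappa_1>0$. Choose the cubes so small that $\|u_1\partial_1F\|\le\delta$. On this piece the prior is at most a constant times
\[
\tilde\varphi=\prod_iu_i^{\gamma_i-1}du\otimes a^{\alpha-1}da\otimes(\text{prior of the outer mixture}).
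\]
For $0<\tau\le1$, the map $(u_1,a)\mapsto(\tau^{1/\kappa_1}u_1,\tau a)$ multiplies $\tilde\varphi$-measures by $\tau^\Gamma$, where $\Gamma=\gamma_1/\kappa_1+\alpha$. Let a dot denote $\tau\partial_\tau$. Where $nK\le2s$, Lemma \ref{sep} gives
\[
\|\dot r-r\|=\|(1-a)\kappa_1^{-1}u^\kappa u_1\partial_1F-ar'\|\le C(\delta+a)h .
\]
The positive part of $\log(1+r)$ is at most $\min(|r|,|r|^{1/2})$, and its negative part is at most $|\log(1+r')|+2a$. So $\|\log(1+r)\|\le Ch$. These constants do not depend on the cubes. Since $E_0[r\log(1+r)]\ge K$, a small $\delta$ gives
\[
\dot K=E_0[\dot r\log(1+r)]\ge K-C(\delta+a)h^2\ge K/2 .
\]
The map therefore sends $\{nK\le y\}$ into $\{nK\le\sqrt\tau\,y\}$ for $y\le2s$, and it does not change the outer components.

Put $\Psi(y)=\tilde\varphi(nK\le y,\ \max_j\Delta(\theta_j)>A)$. Then $\Psi(\sqrt\tau\,y)\ge\tau^\Gamma\Psi(y)$, and hence
\[
\Psi(y)-\Psi(y')\le C\,\Psi(2s)\,(y-y')/s\qquad(s/2\le y'\le y\le2s).
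\]
The computation in Theorem \ref{th1} shows that replacing $\omega$ by 1 does not change the order of the volume on a cube. So the argument for \eqref{mass} gives $\Psi(2s)\le CA^{-c}V_1(s/n)$ for large $n$. Summing over the cubes and over $\mathcal J$ gives the required bound.
\end{proof}

\subsection{Comments on calibration, power and the Bayes factor}

\begin{corollary}
Assume the setting of Theorem \ref{th1}, of Theorem \ref{th3}, or of the Remark after Theorem \ref{th2}. Let $x,s\to\infty$ in the range allowed for $s$ there. Then
\begin{gather}
P_0\Big(2\log\frac{L_n}{\Gamma(\lambda+1)v_n}>x\Big)\sim P(\chi^2_{2\lambda}>x)\Big(1-\frac{\log x}{\log n}\Big)^{m-1},\label{chi}\\
1-\mathrm{Power}(t)\sim V\Big(\frac1n\log\frac1{\mathrm{Level}(t)}\Big)\qquad(t=v_ne^s).\label{pow}
\end{gather}
For the Bayes factor rule, which rejects when $L_n>1$,
\begin{equation}\label{bf}
\mathrm{Level}(1)\sim c_0\lambda^\lambda n^{-\lambda}(\log n)^{\lambda+m-2},\qquad\frac{1-\mathrm{Power}(1)}{\mathrm{Level}(1)}\sim\log n .
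\end{equation}
\end{corollary}

\begin{proof}
Formula \eqref{chi} follows from \eqref{T}, \eqref{vol} and $P(\chi^2_{2\lambda}>2s)\sim s^{\lambda-1}e^{-s}/\Gamma(\lambda)$. Next,
\[
1-\mathrm{Power}(t)=\int_0^tP_0(L_n>y)\,dy-tP_0(L_n>t).
\]
The last term and the range $y\le v_n\log s$ contribute $o(V(s/n))$. Since \eqref{T} holds along every admissible sequence, it is uniform on the remaining range. That range contributes $(1+o(1))\int_{\log\log s}^s\lambda V(u/n)\,du/u\sim V(s/n)$. Also $\log(1/\mathrm{Level}(t))\sim s$, which proves \eqref{pow}. Taking $s=\log(1/v_n)\sim\lambda\log n$ gives \eqref{bf}.
\end{proof}

The last factor in \eqref{chi} tends to 1 when $\log x=o(\log n)$. So the $\chi^2$ calibration is valid in the tail, with degrees of freedom that need not be an integer. For two univariate components with unit variances and uniform priors on a compact set, $\lambda=3/4$ \cite{Aoyagi}, which gives $3/2$ degrees of freedom.

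In the model of \cite{KW}, with any fixed prior satisfying $0<c_\Pi<\infty$, everything is explicit:
\[
P_0\Big(2\log\frac{\sqrt{2n/\pi}\,L_n}{c_\Pi}>x\Big)\sim P(\chi_1^2>x),\qquad P_0(L_n>1)\sim\frac{c_\Pi}{\sqrt{n\log n}} .
\]

\section{Conclusion}

We have determined the small levels and the power of the most powerful Bayesian test of homogeneity for normal mixtures. The number of components and the dimension are arbitrary, and the means and covariances are unrestricted. To first order, the answer depends on the model and the prior only through the volume function $V$. For one contaminating component, we have also extended the limit theorems of \cite{KW} to priors of every scale.

As in \cite{KW}, the null hypothesis is simple, and a null with unknown mean and covariance is not treated. In Case 3, the constants $(c_0,\lambda,m)$ are characterized by \eqref{vol} but not evaluated. We also give no rate for the relative error, so the accuracy of \eqref{chi} at conventional levels remains to be studied.

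\end{document}
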